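# An elementary analysis of the two-phase algorithm for random Gaussian equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ equations $F_i(x)=0$ on the unit sphere of $\mathbb R^d$, with $n/d\to\alpha\in(0,\infty)$. The $F_i$ are i.i.d. centered Gaussian processes with covariance $\xi(\langle x,x'\rangle)$, where $\xi$ is a power series with nonnegative coefficients that converges beyond $1$. Montanari and Subag proved that approximate message passing (AMP) followed by Hessian descent reaches an energy $\|F(x)\|^2/2n$ bounded by the solution of an explicit differential equation, up to an arbitrarily small error.

We give a short, self-contained proof of this theorem for the same algorithm, with one misprinted coefficient corrected. We also show that a dimension-free number of matrix-vector products suffices when the descent directions are found by a power method. The proof needs no free probability, limiting spectral law, general concentration inequality or state evolution theorem. Each phase is handled by Gaussian conditioning and the weak law of large numbers.

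## 1 Introduction

Let $F=(F_1,\dots,F_n)$ be a centered Gaussian map with
$$\mathbb E[F_i(x)F_j(x')]=\delta_{ij}\,\xi(\langle x,x'\rangle),\qquad \xi(t)=\sum_{k\ge0}\xi_kt^k,\quad \xi_k\ge0. \tag{1}$$
We assume throughout that $\xi$ has radius of convergence $q_{\max}>1$, and that $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. To solve $F(x)=0$ approximately on $\mathbb S^{d-1}$, one tries to minimize the energy
$$H(x):=\tfrac12\|F(x)\|^2,\qquad U(x):=H(x)/n .$$

Montanari and Subag [MS23] introduced a two-phase algorithm for this problem, extending the Hessian descent of [Sub21]. Their main result, [MS23, Theorem 6], bounds the energy it reaches when $\alpha<1$. The revised paper [MS23r] states the achievability of this energy for all $\alpha$ as its Theorem 1. For polynomial $\xi$ and $\alpha\le1$, Lipschitz algorithms cannot do better [MS26].

Theirs is the only proof we know of, and it rests on two substantial inputs. The spectrum of the Hessian is located through asymptotic freeness and a theorem on deformed Wigner matrices [CDMFF11], and is then controlled by concentration for a regularized matrix. The AMP phase is reduced, through an embedding and a small-parameter limit, to the state evolution theorem for tensors of [EAMS21]. We replace both inputs by direct arguments.

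**Hessian descent.** Only an upper bound on the low eigenvalues is needed, so it suffices to exhibit test vectors. A bounded number of Lanczos steps produces one with probability $1-o(1)$, and uses up only boundedly many dimensions. We can therefore make order $d$ attempts. This makes failure so unlikely that a union bound covers the whole ball.

**Two-phase algorithm.** We condition on the first-order Taylor expansion of $\langle h,F(m)\rangle$ along the entire span of the past iterates. This merely deletes monomials from a series with independent coefficients, so no Gram matrix has to be inverted. A one-step induction then shows that each AMP increment is asymptotically a fresh Gaussian vector.

Several ingredients have earlier sources. The algorithm, the law of the Hessian at a fixed point, the Taylor step and the fixed-point calculation in Appendix C.1 follow [MS23], and are reproved here. Combining a net with a superexponential bound comes from [Sub21], and the use of many orthogonal directions to improve a probability bound is in the spirit of [Sub24]. Our test vectors merge the Gaussian tridiagonalization of [Tro84] with the bidiagonalization of [Sil85]. Lemma A.2 is a scalar relative of the dual form of Lehner's edge formula [Leh99, Kun26]. The randomized power method is classical [KW92].

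Gaussian conditioning for AMP is due to Bolthausen [Bol14] and was developed in [BM11, EAMS21, HS24]. Orthogonal increments are central to [Mon19]. Conditioning a random function in coordinates adapted to the iterates appears in [BD26], and expansion by transverse degree in [Sub17].

Sections 2 and 3 state the results, the main one being Theorem 3. The appendices contain all proofs.

### Definitions and notations

We realize $F$ as
$$F_i(x)=\sum_{k\ge0}\sqrt{\xi_k}\sum_{j_1,\dots,j_k\le d}G^{(k)}_{i,j_1\dots j_k}x_{j_1}\cdots x_{j_k}, \tag{2}$$
with i.i.d. standard Gaussian coefficients. The closed unit ball is $\mathsf B^d$. Matrices and tensors carry the operator norm, and $A|_T$ is the compression of a symmetric matrix $A$ to a subspace $T$. A $\mathrm{GOE}(N)$ matrix is symmetric, with independent $\mathsf N(0,1)$ entries above the diagonal and $\mathsf N(0,2)$ entries on it.

Constants $C$ depend only on $\alpha,\xi$ unless indicated. "Whp" means with probability tending to one, and $X\simeq Y$ means that $\|X-Y\|\to0$ in probability. A quantity is $e^{-\omega(d)}$ if, for every $C$, it is eventually smaller than $e^{-Cd}$.

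## 2 Hessian descent

For $a,b\ge0$ let
$$Q(m):=-\frac1m+\frac{\alpha b}{1+bm}-a^2m,\qquad z_*(\alpha,a,b):=-\sup_{m>0}Q(m). \tag{3}$$
Let $\mathcal E(q,u_0)$ be the value at $t=1$ of the solution of
$$u'(t)=\Phi(u(t),t),\quad u(q)=u_0,\qquad \Phi(u,t):=-\frac1{2\alpha}z_*\Big(\alpha,\sqrt{2\alpha u\,\xi''(t)},\,\xi'(t)\Big). \tag{4}$$
Existence and uniqueness are checked in Appendix A. We write $\varphi(x):=\Phi(U(x),\|x\|^2)$.

**Algorithm 1: Hessian descent.** The input is $x^0\in\mathsf B^d$ and $\delta\in(0,1)$. Let $K=\lfloor(1-\|x^0\|^2)/\delta\rfloor$. For $k=0,\dots,K-1$:

1. Choose a unit vector $v^k\in T_k:=\{x^0,x^k\}^\perp$ with
$$\langle v^k,\nabla^2H(x^k)v^k\rangle\le\max\big\{\lambda_{\min}(\nabla^2H(x^k)|_{T_k}),\ 2n\varphi(x^k)\big\}+d\delta. \tag{5}$$
2. Set $x^{k+1}=x^k\pm\sqrt\delta\,v^k$, with the sign chosen so that $\langle x^{k+1}-x^k,\nabla H(x^k)\rangle\le0$.

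The output is $x^{\rm HD}=x^K/\|x^K\|$.

Condition (5) admits both selection rules of [MS23]. The first term of the maximum is the rule in their pseudocode. The second is the rule they use to count operations (their Remark 4.3). We implement it by the power method
$$v^k\propto\big(C_*I-\nabla^2U(x^k)|_{T_k}\big)^N g, \tag{6}$$
where $g$ is a fresh standard Gaussian vector in $T_k$.

**Theorem 1.** *There are constants $C,C_*$ such that the following hold whp, for each fixed $\delta\in(0,1)$ and any $x^0\in\mathsf B^d$, which may depend on $F$.*

*(a) For all choices of directions satisfying (5),*
$$U(x^{\rm HD})\le\mathcal E\big(\|x^0\|^2,U(x^0)\big)+C\sqrt\delta. \tag{7}$$

*(b) For a suitable $N=N(\delta,\alpha,\xi)$, the directions (6) satisfy (5). With these directions, (7) holds with $C\delta$ in place of $C\sqrt\delta$.*

The proof is in Appendix B.

**Remark 2.1.** The proof also applies with $T_k=\{x^k\}^\perp$. Take $x^0$ of norm $\sqrt\delta$, independent of $F$. Then part (b) and (14) below give the bound $\mathcal E(0,\xi(0)/2)+C\delta$ of [MS23, Theorem 4] for the directions (6). For arbitrary directions we obtain the error $C\sqrt\delta$, as does the argument in [MS23, Appendix F.2].

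## 3 Two-phase algorithm

The first phase starts from $h^0=h^{-1}=0\in\mathbb R^n$ and $m^0=m^{-1}=0\in\mathbb R^d$. With $r_\ell:=\langle m^\ell,m^{\ell-1}\rangle$, it iterates
$$h^{\ell+1}=\frac1{\sqrt n}F(m^\ell)-\frac{\gamma}{\sqrt\alpha}\,\xi'(r_\ell)\,h^{\ell-1}, \tag{8}$$
$$m^{\ell+1}=\frac\gamma{\sqrt d}DF(m^\ell)^{\mathsf T}h^\ell-\Big(\gamma\sqrt\alpha\,\xi'(r_\ell)+\gamma^2\xi''(r_\ell)\langle h^\ell,h^{\ell-1}\rangle\Big)m^{\ell-1}. \tag{9}$$

**Algorithm 2: Two-phase algorithm.** Given $\gamma,L,\delta$, compute $m^L$. Then run Algorithm 1 from $x^0=m^L$, and call its output $x^{\rm TP}$.

The run is aborted if an iterate leaves the domain of $F$ or if $\|m^L\|>1$. For the parameters of Theorem 3, whp this does not happen.

**Remark 3.1.** Equation (53) of [MS23] has $\xi'$ where (9) has $\xi''$. This is a misprint. With $\xi'$, the vector $m^4$ is in general shifted by a nonvanishing multiple of $m^2$, and the state evolution asserted in [MS23, Proposition G.1] fails.

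Suppose $\xi(0)\xi'(0)>0$. Then $V(q):=\xi(q)\xi'(q)/q$ equals $\xi_0\xi_1/q$ plus a series with nonnegative coefficients, so it is strictly convex. Let $q_{\rm RS}$ be its minimizer on $(0,q_{\max})$, or $q_{\max}$ if $V$ decreases throughout. If $\xi(0)\xi'(0)=0$, set $q_{\rm RS}=0$. Finally, let $q_0:=\inf\{q\in(0,q_{\max}):q\xi'(q)\ge\alpha\xi(q)\}$, with $\inf\emptyset=\infty$, and
$$u_{\rm RS}(q):=\frac12\Big(\sqrt{\xi(q)}-\sqrt{q\xi'(q)/\alpha}\Big)_+^2,\qquad \gamma(q):=-\frac1{\sqrt{V(q)}}. \tag{10}$$

The following description of the first phase corresponds to [MS23, Theorem 5].

**Theorem 2.** *Assume $\xi(0),\xi'(0)>0$. Let $0<q<q_{\rm RS}$, $q\le q_0$ and $\gamma=\gamma(q)$. For each $L\ge1$, both $\|m^L\|^2$ and $U(m^L)$ converge in probability. Their limits are within $Ce^{-L/C}$ of $q$ and $u_{\rm RS}(q)$ respectively, where $C=C(q,\alpha,\xi)$.*

Combining the two phases gives the main theorem.

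**Theorem 3.** *Let $q_*:=\min\{q_{\rm RS},q_0,1\}$. For every $\varepsilon>0$ there are $\delta_0>0$ and $L_0$, depending only on $\varepsilon,\alpha,\xi$, with the following property. Run Algorithm 2 with fixed $\delta\le\delta_0$, $L\ge L_0$ and $\gamma=\gamma(q_*-\delta_0)$. If $q_*=0$, skip the first phase and take $m^L=0$. Then whp, for all choices of directions satisfying (5),*
$$\frac1{2n}\|F(x^{\rm TP})\|^2\le\mathcal E\big(q_*,u_{\rm RS}(q_*)\big)+\varepsilon. \tag{11}$$
*With the directions (6), which whp satisfy (5), the algorithm uses at most $C(\delta,L,\alpha,\xi)$ evaluations of $F$ and products of a vector with $DF^{\mathsf T}$ or $\nabla^2H$.*

Theorem 6 of [MS23] is the case $\alpha<1$, $q_*<1$. There, $\mathcal E(q_*,u_{\rm RS}(q_*))$ is written $u(1-q_*;\alpha,\xi,q_*)$. Theorems 2 and 3 are proved in Appendix C.

## 4 Discussion

The proof is short because each phase needs less than the general theory provides. Hessian descent needs many directions of low curvature, but neither the limiting spectrum nor the absence of outliers. The first phase needs the inner products of the iterates, but not the empirical law of their coordinates.

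Like the original theorem, (11) is an upper bound on the energy. We have not optimized the dependence of the operation count on $\delta$. In particular, we do not claim the count $O(\delta^{-1}\log(1/\delta))$ stated for Hessian descent in [MS23, Theorem 4], which is not part of the main theorem.

## A Basic estimates

**Lemma A.1.** *Let $1\le\rho<\sqrt{q_{\max}}$. Whp, $\|D^jF(x)\|\le C(\rho)\sqrt d$ for all $\|x\|\le\rho$ and $0\le j\le4$.*

*Proof.* View $G^{(k)}$ as a $(k+1)$-linear form, and take a $1/(2k+2)$-net of each of its $k+1$ unit spheres. Replacing the arguments one at a time shows that $\|G^{(k)}\|$ is at most twice its maximum over the product of the nets. Each value there is a standard Gaussian. So, for $C$ large,
$$\mathbb P\big(\|G^{(k)}\|>C(k+1)\sqrt d\big)\le(4k+5)^{n+kd}e^{-C^2(k+1)^2d/8}\le e^{-(k+1)d}.$$
Whp none of these events occurs. Then $\|D^jF(x)\|\le C\sqrt d\sum_k\sqrt{\xi_k}(k+1)^{j+1}\rho^k$, and this series converges. ∎

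Let $\mathcal G$ denote this event for $\rho=1$. On $\mathcal G$, the function $U$ and its first four derivatives are bounded by $C$ on $\mathsf B^d$.

**Lemma A.2.** *For all $a,b\ge0$,*
$$-z_*(\alpha,a,b)=\min_{s\in[0,1]}\Big\{b(\sqrt\alpha-s)^2-2a\sqrt{1-s^2}\Big\}. \tag{12}$$

*Proof.* The expression in braces minus $Q(m)$ equals
$$\frac{\big(am-\sqrt{1-s^2}\big)^2}{m}+\frac{\big((1+bm)s-\sqrt\alpha\,bm\big)^2}{m(1+bm)}\ \ge0 .$$
Let $a>0$ and put $s(m)=\sqrt\alpha\,bm/(1+bm)$. By continuity, some $m>0$ satisfies $(am)^2+s(m)^2=1$, and both squares vanish at $(m,s(m))$. For $a=0$, let $a\downarrow0$. The left side of (12) converges by monotonicity of $Q$ in $a$, and the right side by continuity. ∎

By (12), $\Phi$ is continuous and nonincreasing in $u$, with $\Phi(0,t)\ge0$ and $\Phi\le\xi'(1)/2$. Since $\xi'$ and $\xi''$ are nondecreasing, (12) also gives, for $u$ in a bounded set,
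$$\Phi(u,t)-\Phi(u,t')\le C\big(\sqrt{\xi''(t')}-\sqrt{\xi''(t)}\big),\qquad 0\le t\le t'\le1. \tag{13}$$
For $u_0\ge0$, Peano's theorem applied to $\Phi(u_+,t)$ yields a bounded nonnegative solution of (4) on $[q,1]$. By monotonicity in $u$, the distance between two solutions never increases. Hence the solution is unique and, for $u_0,u_0'$ in a bounded set,
$$|\mathcal E(q,u_0)-\mathcal E(q',u_0')|\le|u_0-u_0'|+C|q-q'|. \tag{14}$$

## B Analysis of Hessian descent: Proof of Theorem 1

### B.1 Test vectors

Call $(W,Z)$ a *Gaussian pair of size $(n',d')$* if $W\sim\mathrm{GOE}(d')$ and $Z$ is an independent $n'\times d'$ matrix of i.i.d. standard Gaussians.

**Lemma B.1.** *For every $\eta>0$ there is $c>0$ such that the following holds. Let $s\in[0,1]$, and let $(W,Z)$ be a Gaussian pair of size $(n,d-1)$. With probability $1-e^{-\omega(d)}$, there are at least $cd$ orthonormal vectors $v$ satisfying*
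$$\langle v,Wv\rangle\le\big(-2\sqrt{1-s^2}+\eta\big)\sqrt d,\qquad\|Zv\|^2\le\big((\sqrt\alpha-s)^2+\eta\big)d. \tag{15}$$
*The probability bound does not depend on $s$.*

*Proof.* Put $\bar s=\sqrt{1-s^2}$ and fix a large integer $k$.

*One trial.* Consider a Gaussian pair of size $(n',d')$, with $n',d'$ of order $d$. Start from a fixed unit vector $v_1$. For $j=1,\dots,k$ define
$$f_j=\Pi'_{j-1}Zv_j,\quad w_j=\frac{f_j}{\|f_j\|},\quad g_j=\Pi_jWv_j,\quad g_j'=\Pi_jZ^{\mathsf T}w_j,\quad v_{j+1}=-\frac{\bar sg_j+sg'_j}{\|\bar sg_j+sg'_j\|}.$$
Here $\Pi_j$ and $\Pi_j'$ project onto $\{v_1,\dots,v_j\}^\perp$ and $\{w_1,\dots,w_j\}^\perp$. Round $j$ exposes $Wv_j$, $Zv_j$ and $Z^{\mathsf T}w_j$.

Given the first $j$ rounds, the blocks $\Pi_jW\Pi_j$ and $\Pi_j'Z\Pi_j$ form a Gaussian pair of size $(n'-j,d'-j)$. This follows by induction. In bases beginning with $v_j$ and $w_j$, round $j$ exposes only the first row and column of the previous blocks. Moreover, $w_j$ depends only on the first column, so using it as a basis vector preserves the law of the other columns.

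For the same reason, given the earlier rounds, $f_j,g_j,g_j'$ are independent standard Gaussian vectors in the ranges of their projections, and $\langle v_j,Wv_j\rangle\sim\mathsf N(0,2)$. By the law of large numbers, $\|f_j\|=\sqrt{n'}+o_P(\sqrt d)$, and the Gram matrix of the $2k$ vectors $g_j,g_j'$ is $d'I+o_P(d)$. Therefore, for $i<j$,
$$\langle v_j,Wv_i\rangle=\langle v_j,g_i\rangle=-\bar s\sqrt{d'}\,\mathbf 1_{j=i+1}+o_P(\sqrt d),$$
$$\langle w_i,Zv_j\rangle=\langle v_j,g_i'\rangle=-s\sqrt{d'}\,\mathbf 1_{j=i+1}+o_P(\sqrt d).$$
Since $Zv_j\in\mathrm{span}(w_1,\dots,w_j)$, we get $Zv_j=\sqrt{n'}\,w_j-s\sqrt{d'}\,w_{j-1}+o_P(\sqrt d)$, with $w_0=0$. The trial outputs the unit vector $v=k^{-1/2}(v_1+\dots+v_k)$, for which
$$\begin{aligned}\langle v,Wv\rangle&=-2\bar s\,(1-1/k)\sqrt{d'}+o_P(\sqrt d),\\ \|Zv\|^2&=(1-1/k)\big(\sqrt{n'}-s\sqrt{d'}\big)^2+n'/k+o_P(d).\end{aligned} \tag{16}$$

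*Repeated trials.* After a trial, restrict to a subspace of dimension $d'-2k$ orthogonal to all $v_j$ and $Z^{\mathsf T}w_j$, $j\le k$. The matrix $Z$ maps this subspace into $\{w_1,\dots,w_k\}^\perp$. So, given the trial, the restrictions of $W$ and $Z$ form a Gaussian pair of size $(n'-k,d'-2k)$, and we can start again.

Perform $J=\lfloor d/k^2\rfloor$ trials in this way. Their outputs are orthonormal, and all sizes stay within $2d/k$ of $(n,d-1)$. If $k=k(\eta,\alpha)$ is large, (16) shows that each output violates (15) with probability at most $\pi_d\to0$, conditionally on the earlier trials. The bound $\pi_d$ is uniform in $s,n',d'$, because (16) holds along every sequence of these parameters. Hence half or more of the trials fail with probability at most $2^J\pi_d^{J/2}=e^{-\omega(d)}$. ∎

**Proposition B.2.** *For every $\eta>0$ there is $c>0$ such that, whp, for all $x\in\mathsf B^d$ the matrix $\nabla^2U(x)$ has at least $cd$ eigenvalues not exceeding $2\varphi(x)+\eta$.*

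*Proof.* Fix $x$, put $t=\|x\|^2$, and let $T$ be a hyperplane orthogonal to $x$. For small $y\in T$, the process $F(x+y)$ has covariance $\xi(t+\langle y,y'\rangle)$. It thus has the law of (2) with coefficients $\xi^{(k)}(t)/k!$. Reading off degrees $0,1,2$, we see that $F(x)$, the Jacobian along $T$ and the Hessians along $T$ are independent. The last two have the form $\sqrt{\xi'(t)}\,Z$ and $\sqrt{\xi''(t)}\,W_i$, with i.i.d. $W_i\sim\mathrm{GOE}(d-1)$.

Since $\nabla^2H=\sum_iF_i\nabla^2F_i+DF^{\mathsf T}DF$, conditionally on $F(x)$ we have
$$\langle v,\nabla^2H(x)v\rangle=\sqrt{2nU(x)\xi''(t)}\,\langle v,Wv\rangle+\xi'(t)\|Zv\|^2,\qquad v\in T, \tag{17}$$
for a Gaussian pair $(W,Z)$. Apply Lemma B.1 with a sufficiently small tolerance, taking $s$ to be the minimizer in (12) for $a=\sqrt{2\alpha U(x)\xi''(t)}$ and $b=\xi'(t)$. On $\mathcal G$, outside an event of probability $e^{-\omega(d)}$, we obtain $c'd$ orthonormal vectors with $\langle v,\nabla^2U(x)v\rangle\le2\varphi(x)+\eta/4$.

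A net of $\mathsf B^d$ with fixed mesh has $e^{O(d)}$ points, so whp this holds at all of them. On $\mathcal G$, both $\varphi$ and $\nabla^2U$ have moduli of continuity independent of $d$. If the mesh is small, every $x\in\mathsf B^d$ therefore inherits such vectors from the net, with $\eta/2$ in place of $\eta/4$.

Let $B=(2\varphi(x)+\eta)I-\nabla^2U(x)$, with positive part $B_+$. Summing over these vectors,
$$c'd\,\eta/2\le\sum_v\langle v,Bv\rangle\le\operatorname{Tr}B_+\le\|B\|\operatorname{rank}B_+ .$$
Since $\|B\|\le C+\eta$, the claim follows. ∎

### B.2 Proof of Theorem 1

Work on $\mathcal G$ and on the event of Proposition B.2 with $\eta=\delta/(4\alpha)$. As $T_k$ has codimension at most two, $A:=\nabla^2U(x^k)|_{T_k}$ has at least $cd-2$ eigenvalues not exceeding $\tau:=2\varphi(x^k)+\eta$.

*Part (a).* Condition (5) now implies $\langle v^k,Av^k\rangle\le2\varphi(x^k)+C\delta$. Put $U_k=U(x^k)$ and $t_k=\|x^k\|^2=t_0+k\delta$. Taylor's formula and the choice of sign give
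$$U_{k+1}\le U_k+\delta\,\Phi(U_k,t_k)+\delta\beta,\qquad\beta:=C\delta+\sqrt\delta\,\max_j\big|D^3U(x^j)[v^j,v^j,v^j]\big|. \tag{18}$$
Let $u$ solve (4) with $u(t_0)=U_0$, and set $e_k=U_k-u(t_k)$. Let $\bar C>0$ bound $|\Phi|$ along both $u$ and the iterates. There are two cases.

- If $e_k<\bar C\delta$, then $e_{k+1}\le3\bar C\delta+\delta\beta$.
- If $e_k\ge\bar C\delta$, then $u(t)\le U_k$ on $[t_k,t_{k+1}]$, so $u'(t)\ge\Phi(U_k,t)$ there. By (13) and (18),
$$e_{k+1}\le e_k+\delta\beta+C\delta\big(\sqrt{\xi''(t_{k+1})}-\sqrt{\xi''(t_k)}\big).$$

The first case occurs at $k=0$. Summing from its last occurrence gives $e_K\le\beta+C\delta$. Since $1-t_K<\delta$, normalizing $x^K$ and replacing $u(t_K)$ by $u(1)$ each cost at most $C\delta$. Thus $U(x^{\rm HD})\le u(1)+\beta+C\delta$. As $\beta\le C\sqrt\delta$, this proves (a).

*Part (b).* Choose $C_*$ so that $\|A\|\le C_*$ and $|\tau|+\eta\le C_*/2$ on $\mathcal G$. Then $v^k=Mg/\|Mg\|$, where $M=\big((C_*I-A)/(C_*-\tau)\big)^N$.

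The matrix $M$ is independent of $g$ and has at least $cd-2$ eigenvalues that are at least $1$. So whp $\|Mg\|^2\ge cd/2$ and $\|g\|^2\le2d$. On the eigenspaces of $A$ above $\tau+\eta$, we have $0\preceq M\preceq(1-\eta/(2C_*))^NI$. For $N=N(\delta,\alpha,\xi)$ large, it follows that
$$\langle v^k,Av^k\rangle\le\tau+\eta+\frac{8C_*}{c}\Big(1-\frac{\eta}{2C_*}\Big)^{2N}\le2\varphi(x^k)+\frac{3\delta}{4\alpha}.$$
This implies (5) for large $d$.

It remains to improve the bound on $\beta$. The symmetric tensor $\Theta=D^3U(x^k)[M\cdot,M\cdot,M\cdot]$ has norm at most $C(\delta)$. By Wick's formula,
$$\mathbb E_g\,\Theta[g,g,g]^2=6\sum_{i,j}\|\Theta_{ij\cdot}\|^2+9\Big\|\sum_i\Theta_{ii\cdot}\Big\|^2\le15d^2\|\Theta\|^2 .$$
Dividing $\Theta[g,g,g]$ by $\|Mg\|^3$ shows that the cubic terms in (18) are $O_P(d^{-1/2})$. There are at most $1/\delta$ steps, so whp $\beta\le C\delta$. ∎

**Remark B.3.** As in [MS23r], first-order information suffices. Replace each Hessian product in (6) by a difference quotient of $\nabla U$ over a displacement of length $\theta$. On $\mathcal G$ this changes $Mg$ by at most $C(\delta)\theta\|g\|$, and hence whp changes $v^k$ by at most $C(\delta)\theta$. We proved (5) with a margin, so it still holds for a small constant $\theta$.

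## C Analysis of the two-phase algorithm

### C.1 Proof of Theorem 2

Set $\sigma_0=\mu_0=0$ and
$$\sigma_{\ell+1}=\xi(\mu_\ell),\qquad\mu_{\ell+1}=\gamma^2\xi'(\mu_\ell)\,\sigma_\ell. \tag{19}$$
By induction, both sequences are nondecreasing, with $\sigma_\ell\le\xi(q)$ and $\mu_\ell\le q$. The following is proved in Appendix C.3.

**Proposition C.1.** *Under the assumptions of Theorem 2, $\langle h^k,h^\ell\rangle\simeq\sigma_k$ and $\langle m^k,m^\ell\rangle\simeq\mu_k$ for all fixed $0\le k\le\ell$.*

The function $f(t)=\gamma^2\xi(t)\xi'(t)=tV(t)/V(q)$ is convex and satisfies $f(q)=q$. Since $q<q_{\rm RS}$, we have $f'(q)=1+qV'(q)/V(q)<1$. By (19), $\mu_{\ell+2}\ge f(\mu_\ell)$, and so
$$0\le q-\mu_{\ell+2}\le f'(q)(q-\mu_\ell).$$
Hence $\mu_\ell\to q$ and $\sigma_\ell\to\xi(q)$ exponentially fast. This proves the claim about $\|m^L\|^2$.

Put $\theta_L=\gamma\xi'(\mu_{L-1})/\sqrt\alpha$. By (8) and the proposition,
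$$2U(m^L)\simeq\|h^{L+1}+\theta_Lh^{L-1}\|^2\simeq\sigma_{L+1}+(2\theta_L+\theta_L^2)\sigma_{L-1}.$$
The right side converges exponentially fast to $\xi(q)\big(1+\gamma\xi'(q)/\sqrt\alpha\big)^2$. This equals $2u_{\rm RS}(q)$ because $q\le q_0$. ∎

### C.2 Proof of Theorem 3

If $q_*=0$, then $U(0)\simeq\xi(0)/2=u_{\rm RS}(0)$, and (11) follows from Theorem 1 and (14).

Otherwise take $\delta_0<q_*$ and $q=q_*-\delta_0$. By Theorem 2, for $L\ge L_0(\delta_0)$, whp $\|m^L\|^2$ and $U(m^L)$ are within $\delta_0$ of $q$ and $u_{\rm RS}(q)$. In particular $m^L\in\mathsf B^d$. Theorem 1 and (14) give
$$U(x^{\rm TP})\le\mathcal E\big(q_*,u_{\rm RS}(q_*)\big)+|u_{\rm RS}(q)-u_{\rm RS}(q_*)|+C\sqrt{\delta_0},$$
which implies (11) for small $\delta_0$.

With the directions (6), the algorithm uses at most $L+1/\delta$ evaluations of $F$, as many products with $DF^{\mathsf T}$, and $N/\delta$ products with $\nabla^2H$. ∎

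### C.3 Proof of Proposition C.1

**Setup.** Write $y=(h,m)\in\mathbb R^n\times\mathbb R^d$ and $\mathcal L(y)=\langle h,F(m)\rangle$. This Gaussian process has covariance $\langle h,h'\rangle\xi(\langle m,m'\rangle)$. Attach to the two factors the weights and kernels
$$\lambda_1=\frac1{\sqrt n},\quad\kappa_1(y,y')=\xi(\langle m,m'\rangle),\qquad\lambda_2=\frac\gamma{\sqrt d},\quad\kappa_2(y,y')=\langle h,h'\rangle\xi'(\langle m,m'\rangle).$$
Let $\Lambda=\mathrm{diag}(\lambda_1I_n,\lambda_2I_d)$ and
$$\mathsf b(y,y'):=\Lambda\nabla_y\big(n\lambda_1\kappa_1+d\lambda_2\kappa_2\big)(y,y').$$
This vector is a combination of $(h',0)$ and $(0,m')$, with coefficients depending only on $\langle h,h'\rangle$ and $\langle m,m'\rangle$. Up to replacing $n/d$ by $\alpha$, it is exactly the memory term in (8)–(9). Thus
$$y^{\ell+1}\simeq\Lambda\nabla\mathcal L(y^\ell)-\mathsf b(y^\ell,y^{\ell-1}). \tag{20}$$

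Fix $\rho$ with $\max(q,1)<\rho^2<q_{\max}$. The induction below shows that whp each iterate lies in $\Omega=\{\|h\|^2\le\xi(q)+1,\ \|m\|\le\rho\}$. By Lemma A.1, whp $\Lambda\nabla\mathcal L$, $\Lambda\nabla^2\mathcal L$ and $\mathsf b$ are bounded and Lipschitz there, uniformly in $d$.

**Conditioning.** For a product subspace $S$ of $\mathbb R^n\times\mathbb R^d$ with orthogonal projection $P$, define
$$R_S(y):=\mathcal L(y)-\mathcal L(Py)-\langle\nabla\mathcal L(Py),y-Py\rangle .$$
Its gradient is
$$\nabla R_S(y)=\nabla\mathcal L(y)-\nabla\mathcal L(Py)-P\,\nabla^2\mathcal L(Py)(y-Py). \tag{21}$$
By rotational invariance, in any fixed orthonormal bases of the two factors, $\mathcal L$ is a power series with independent centered Gaussian coefficients. If the bases are adapted to $S$, then $R_S$ is the sum of the monomials of degree at least two in the coordinates of $S^\perp$. So, for fixed $S\subseteq S'$, the three processes $\mathcal L-R_S$, $R_S-R_{S'}$ and $R_{S'}$ are independent.

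Let $S_\ell=\mathrm{span}(h^0,\dots,h^\ell)\times\mathrm{span}(m^0,\dots,m^\ell)$, with projection $P_\ell$. Let $\mathcal F_\ell$ be generated by $S_j$ and $\mathcal L-R_{S_j}$ for $j\le\ell$. Since $\nabla R_S$ vanishes on $S$, the $\sigma$-field $\mathcal F_\ell$ determines $\nabla\mathcal L$ on $S_\ell$. It therefore determines $y^{\ell+1}$ and $S_{\ell+1}$. Moreover:

> $(*)$ Given $\mathcal F_\ell$, the process $R_{S_\ell}$ has the law it would have if $S_\ell$ were a fixed subspace.

This is clear for $S_0=\{0\}$. Suppose it holds at $\ell$. Given $\mathcal F_\ell$, the subspace $S_{\ell+1}$ is fixed. The only new information in $\mathcal F_{\ell+1}$ is $R_{S_\ell}-R_{S_{\ell+1}}$, which is conditionally independent of $R_{S_{\ell+1}}$. So $(*)$ holds at $\ell+1$.

**Induction.** We prove the following for every $\ell\ge1$:

- (i) $P_{\ell-1}y^\ell\simeq y^{\ell-1}$.
- (ii) $\|h^\ell\|^2\simeq\sigma_\ell$ and $\|m^\ell\|^2\simeq\mu_\ell$.
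- (iii) $\Lambda P_{\ell-1}\nabla^2\mathcal L(y^{\ell-1})(y^\ell-y^{\ell-1})\simeq\mathsf b(y^\ell,y^{\ell-1})-\mathsf b(y^{\ell-1},y^{\ell-2})$.

Statements (i) and (ii) imply the proposition. All three hold for $\ell=1$, because $y^1=(F(0)/\sqrt n,0)$, $P_0=0$ and $\mathsf b(\cdot,0)=0$.

Assume them up to $\ell$, and write $P=P_{\ell-1}$ and $R=R_{S_{\ell-1}}$. Substitute (i) and (iii) into (21) at $y=y^\ell$, and compare with two consecutive instances of (20). This gives
$$y^{\ell+1}-y^\ell\simeq\Lambda\nabla R(y^\ell).$$

Now condition on $\mathcal F_{\ell-1}$, which fixes $y^\ell$ and $S_\ell$. Choose orthonormal bases of the two factors adapted to $S_\ell$. The letter $e$ will denote one of the at most $2\ell$ basis vectors in $S_\ell$, and $w$ one of the others. Each basis vector inherits the weight and kernel of its factor.

By $(*)$, the law of $R$ may be computed as if all subspaces were fixed. Its first and second directional derivatives on $\Omega$ then have bounded variances, since those of $\mathcal L$ do. The coordinates of $\Lambda\nabla R(y^\ell)$ along the vectors $e$ are therefore negligible, and
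$$y^{\ell+1}-y^\ell\simeq g:=\sum_w\lambda_wX_w(y^\ell)\,w,\qquad X_w(y):=\partial_wR(y)=\langle w,\nabla\mathcal L(y)-\nabla\mathcal L(Py)\rangle. \tag{22}$$
For fixed subspaces and $y,y'\in S_\ell$, differentiating the covariance of $\mathcal L$ gives $\mathbb E[\partial_w\mathcal L(y)\,\partial_{w'}\mathcal L(y')]=\delta_{ww'}\kappa_w(y,y')$. Also $\kappa_w(Py,y')=\kappa_w(y,Py')=\kappa_w(Py,Py')$. Hence the $X_w$ are conditionally independent centered Gaussian processes on $S_\ell$, with
$$\mathbb E[X_w(y)X_w(y')\mid\mathcal F_{\ell-1}]=\kappa_w(y,y')-\kappa_w(y,Py'). \tag{23}$$
We can now verify the three statements at $\ell+1$.

*Statement (i)* follows from (22), because $g\perp S_\ell$.

*Statement (ii).* Apply the law of large numbers to (23), using (i), (ii) and (19). The squared norms of the two blocks of $g$ converge to
$$\xi(\mu_\ell)-\xi(\mu_{\ell-1})=\sigma_{\ell+1}-\sigma_\ell,\qquad\gamma^2\big(\sigma_\ell\xi'(\mu_\ell)-\sigma_{\ell-1}\xi'(\mu_{\ell-1})\big)=\mu_{\ell+1}-\mu_\ell .$$
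Pythagoras' theorem gives the claim.

*Statement (iii).* Differentiate $X_w$ in (22) along $e$. With $z=\nabla^2\mathcal L(Py^\ell)Pe$, we obtain
$$\langle e,\Lambda\nabla^2\mathcal L(y^\ell)g\rangle=\sum_w\lambda_e\lambda_w\,\partial_eX_w(y^\ell)\,X_w(y^\ell)+\langle\lambda_ez,g\rangle .$$
The vector $z$ is a derivative of $\nabla\mathcal L$ within $S_{\ell-1}$, so it is $\mathcal F_{\ell-1}$-measurable. Whp $\lambda_ez$ is bounded, while $g$ is conditionally centered with covariance of norm $O(1/d)$. So the last term tends to zero in probability.

The sum has $O(d)$ conditionally independent terms, each of variance $O(d^{-2})$. Differentiating (23) in $y$ shows that its conditional mean is $\langle e,\mathsf b(y^\ell,y^\ell)-\mathsf b(y^\ell,Py^\ell)\rangle+O(1/d)$. Both values of $\mathsf b$ lie in $S_\ell$, and therefore
$$\Lambda P_\ell\nabla^2\mathcal L(y^\ell)g\simeq\mathsf b(y^\ell,y^\ell)-\mathsf b(y^\ell,Py^\ell)\simeq\mathsf b(y^{\ell+1},y^\ell)-\mathsf b(y^\ell,y^{\ell-1}).$$
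The last step uses (i) at $\ell+1$ and at $\ell$. Together with (22), this is (iii) at $\ell+1$. ∎
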